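# Conjugate Descent Meets the Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A proximal conjugate descent algorithm is proposed for minimizing the sum of two convex functions. It is monotone, stores a fixed number of vectors, and uses no regularity constant and no target accuracy. On a quadratic function it is the linear conjugate gradient algorithm. On general problems its number of evaluations has the optimal order for every Hölder exponent of the gradient, with or without quadratic growth. On a non-degenerate Lasso problem it reaches the solution in finitely many steps. The conjugation is carried out inside the proximity operator. We prove that conjugating the usual forward-backward directions cannot give such a result.

**keywords:** non-smooth optimization, conjugate descent, proximal algorithm, optimal complexity, finite termination

## 1 Introduction

Regularized inverse problems, such as the Lasso, usually take the form

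$$\underset{x\in\mathbb R^N}{\text{minimize}}\ F(x)=f_1(x)+f_2(x).\tag{1}$$

We denote by $F^*$ the minimal value, by $X^*$ the set of minimizers and by $x_0\in\operatorname{dom}f_2$ the starting point. We put $\Delta_0=F(x_0)-F^*$, and use the convention $0^0=1$.

**Assumption 1.**

- *$f_1:\mathbb R^N\to\mathbb R$ is convex. For some $L>0$ and $\nu\in[0,1]$, we have $\|u-u'\|\le L\|x-x'\|^\nu$ whenever $u\in\partial f_1(x)$ and $u'\in\partial f_1(x')$.*
- *$f_2$ is proper, convex and lower semi-continuous, and $X^*\ne\emptyset$.*
- *For some $D>0$ and $\vartheta\in[0,1/2]$, we have $\operatorname{dist}(x,X^*)\le D\,(F(x)-F^*)^\vartheta$ whenever $F(x)\le F(x_0)$.*

The value $\nu=1$ corresponds to a Lipschitz gradient, and $\nu=0$ allows a non-smooth $f_1$. Every coercive $F$ satisfies the last condition with $\vartheta=0$. The value $\vartheta=1/2$ is quadratic growth, which strong convexity implies.

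Kowalski [13] extended the non-linear conjugate gradient algorithm to Problem (1). His method conjugates forward-backward directions and chooses the step by the Mifflin-Wolfe conditions. The speed stated there is $O(1/k)$, whereas FISTA [1] achieves $O(1/k^2)$. This leaves a question: *can a proximal descent method be a true conjugate gradient algorithm and also have the optimal speed?*

We show that the answer is negative for the directions of [13], whatever the conjugate parameter and the line search (Proposition 1). It becomes positive when one conjugates first and applies the proximity operator afterwards. The resulting Algorithm 3 has three properties.

1. It reaches $F(x)-F^*\le\varepsilon$ with the optimal order of evaluations for all $\nu$ and $\vartheta$ in Assumption 1, line searches included (Theorem 1). It uses none of $L,\nu,D,\vartheta,F^*,\varepsilon$, and this costs only an additive logarithm.
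2. If $f_1$ is a positive definite quadratic and $f_2=0$, its iterates are those of the linear conjugate gradient algorithm (Theorem 2).
3. Let $f_2$ be polyhedral and the solution non-degenerate. With one forward-backward step at each restart, it terminates when $f_1$ is quadratic, and converges superlinearly when $f_1$ is $C^2$ (Theorem 3).

Section 2 collects the convex analysis we need. Section 3 reviews earlier methods and contains the negative result. Section 4 studies the new conjugate iteration and its line search. Section 5 gives the complete algorithm and proves the three theorems.

## 2 Reminder on convex analysis

An oracle returns $f_1(x)$ and a fixed subgradient $g(x)\in\partial f_1(x)$. An *evaluation* is a call to this oracle, to $f_2$, or to

$$\operatorname{prox}_{\mu f_2}(y)=\arg\min_z\ \tfrac12\|z-y\|^2+\mu f_2(z).$$

The letter $C$ denotes absolute constants.

**Definition 1 (Linearization error).** *For $l=1,2$, let $B_l(x,u)=f_l(x)+f_l^*(u)-\langle u,x\rangle$, where $f_l^*$ is the Fenchel conjugate.*

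This quantity is non-negative and convex in each argument. It vanishes exactly when $u\in\partial f_l(x)$, and

$$f_l(z)\ge f_l(x)+\langle u,z-x\rangle-B_l(x,u)\quad\text{for all }z.\tag{2}$$

**Definition 2 (Proximal direction).** *For $x\in\operatorname{dom}f_2$, $v\in\mathbb R^N$ and $\mu>0$, let*

$$S_\mu(x,v)=\operatorname{prox}_{\mu f_2}(x-\mu v)-x,$$

$$\Psi_\mu(x,v)=\max_z\Big\{\langle v,x-z\rangle+f_2(x)-f_2(z)-\frac{\|z-x\|^2}{2\mu}\Big\}.$$

When $f_2=0$, these are $-\mu v$ and $\frac\mu2\|v\|^2$.

**Lemma 1.**

*(i) $\Psi_\mu(x,v)/\mu$ is non-negative and non-increasing in $\mu$.*

*(ii) $F(x)-F^*\le B_1(x,v)+\Psi_\mu(x,v)+\sqrt{2\Psi_\mu(x,v)/\mu}\ \operatorname{dist}(x,X^*)$.*

*(iii) Let $d=S_\mu(x,w)$ and $\alpha\in[0,1]$. For every $u$,*

$$\Psi_\mu(x+\alpha d,u)\le f_2(x)-f_2(x+d)-\langle u,d\rangle-\frac{\|d\|^2}{2\mu}+\frac\mu2\|u-w\|^2.$$

*Proof.* We have

$$\Psi_\mu(x,v)=\min_q\Big\{\frac\mu2\|v+q\|^2+B_2(x,q)\Big\}.\tag{3}$$

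Indeed, (2) and Young's inequality give "$\le$" for every $q$. Equality holds for $z=x+S_\mu(x,v)$ and $q=-v-S_\mu(x,v)/\mu\in\partial f_2(z)$. This proves (i).

For (ii), take this $q$, add the inequalities (2) for $(f_1,v)$ and $(f_2,q)$, and evaluate at the minimizer nearest to $x$.

For (iii), take $q=-w-d/\mu$. Since $B_2(x+d,q)=0$, convexity gives

$$B_2(x+\alpha d,q)\le B_2(x,q)=f_2(x)-f_2(x+d)+\langle q,d\rangle.$$

Insert this in (3) and expand $\|u+q\|^2$. ∎

The regularity of $f_1$ will be used through the function

$$\omega(e)=2L^{1/(1+\nu)}e^{\nu/(1+\nu)}.$$

Its square is concave and non-decreasing, and $\omega(te)^2\le\max(1,t)\,\omega(e)^2$.

**Lemma 2.** *If $B_1(x,u)\le e$, then $\|u-g(x)\|\le\omega(e)$.*

*Proof.* By convexity and Assumption 1,

$$f_1(z)\le f_1(x)+\langle g(x),z-x\rangle+L\|z-x\|^{1+\nu}.\tag{4}$$

With (2), this gives $t\|u-g(x)\|\le e+Lt^{1+\nu}$ for all $t>0$. Take $t=(e/L)^{1/(1+\nu)}$, or let $t\to0$ if $e=0$. ∎

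## 3 State of the art

### 3.1 Conjugate gradients and conjugate subgradients

We use the following classical facts on the linear conjugate gradient algorithm [9, 6]. On a positive definite quadratic, it performs exact line searches along $-v_k$, where

$$v_k=\frac{\sum_{l\le k}g_l/\|g_l\|^2}{\sum_{l\le k}1/\|g_l\|^2}\tag{5}$$

and $g_l$ is the gradient at $x_l$. The $g_l$ are mutually orthogonal, $x_k$ minimizes the function on the affine hull of $x_0,\dots,x_k$, and the solution is reached in at most $N$ steps.

The vector $v_k$ is the shortest one in the segment $[v_{k-1},g_k]$. Wolfe [28] and Lemaréchal [15] based their non-smooth methods on this least-norm property. We borrow from that line of work the null steps, the resetting at a small value of $\|v_k\|$, Mifflin's line search conditions [16] and Kiwiel's aggregation [12].

On non-quadratic functions, the classical conjugate parameters can be as slow as steepest descent, or slower [19, 4]. Karimi and Vavasis [11] combine the optimal speed with exactness on quadratics by switching between conjugate gradient steps and Nesterov steps. Their result concerns $f_2=0$ and $\nu=1$, and its linear rate uses the strong convexity constant.

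### 3.2 Conjugating the forward-backward direction

The algorithm of [13] reads

$$s_k=S_{1/L}(x_k,\nabla f_1(x_k)),\qquad d_k=s_k+\beta_kd_{k-1},\qquad x_{k+1}=x_k+\alpha_kd_k.$$

Related methods appear in [7, 2]. The next statement applies to any real $\beta_k$ and any line search that keeps $F$ finite. It even allows exact minimization over all previous directions.

**Proposition 1.** *Let $L,D>0$ and $k\ge1$. There exist a linear $f_1$ and an indicator function $f_2$ of a polytope of diameter at most $D$ with the following property. Suppose that $x_0=0$ and that, for $i<k$,*

$$x_{i+1}\in\operatorname{dom}f_2\cap\operatorname{span}(s_0,\dots,s_i),\qquad s_i=S_{\mu_i}(x_i,\nabla f_1(x_i)),\qquad 0<\mu_i\le2/L.$$

*Then $F(x_k)-F^*\ge LD^2/(16k)$.*

*Proof.* Put $n=2k$ and $\ell=D/(n\sqrt2)$. In the coordinates $(t,y_0,\dots,y_{n-1})$, take $f_1=-L\ell t/2$ and the polytope

$$0\le t\le n\ell,\qquad \max(0,t-l\ell)\le\sqrt n\,y_l\le n\ell\quad(0\le l<n).$$

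Its squared diameter is at most $2n^2\ell^2=D^2$.

Let $V_i$ be the subspace on which $y_l=0$ for all $l\ge i$. A feasible point of $V_i$ has $t\le i\ell$. The gradient step changes only $t$, to some $t'\le(i+1)\ell$. After projection we have $t\le t'$, since otherwise lowering $t$ would give a closer feasible point. For the same reason the projection has $y_l=0$ for $l\ge i+1$.

By induction, $x_i\in V_i$ for $i\le k$. Hence $t\le k\ell$ at $x_k$, and $F(x_k)-F^*\ge Lk\ell^2/2=LD^2/(16k)$. ∎

### 3.3 Other algorithms

The optimal orders under Hölder and growth conditions go back to [19, 18]. Nesterov's universal method [20] adapts to $\nu$ when $\varepsilon$ is given. The general restart schemes [25, 23] also adapt to the growth, at the price of logarithmic factors when $F^*$ is unknown. Further adaptive methods are given in [10] and in the recent preprint [14]. Optimal methods using line searches are found in [5, 21]. Finite termination on polyhedral problems is known for active-set methods that alternate with conjugate gradient phases [17, 26].

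To our knowledge, no earlier method has the three properties of the introduction together. One more ingredient of ours is borrowed: we predict the next gradient, as in optimistic online learning [22], whose link with acceleration is known [3].

## 4 A general conjugate descent iteration

### 4.1 The iteration

Besides the iterate $x$, we keep a convex combination $v$ of past subgradients of $f_1$, which plays the role of (5). We also keep an average $\bar x$ of past iterates and four scalars:

- the proximal parameter $\mu>0$;
- a trial decrease $\tau>0$ for the line search;
- an error $e\ge0$ produced by null steps;
- a tolerance $\delta>0$.

For the current values of these variables, put

$$\Phi=\Psi_\mu(x,v)+e,\qquad r=\sqrt{2\Phi/\mu}.$$

If $f_2=0$ and $e=0$, then $r=\|v\|$. A *stage* drives $r$ below $\delta$.

**Algorithm 1 (One stage).** *Set $i=0$. Repeat while $r>\delta$:*

1. *Put $g=g(x)$ and $s=S_\mu(x,g)$. If $s=0$, stop: $x$ is a minimizer. If $i=0$, put $b=0$ and $m=g$. Otherwise put*
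$$b=\frac3{i+5},\qquad m=g-\frac{\langle g-g^-,s\rangle}{\|s\|^2}\,s.$$
2. *Put $d=S_\mu\big(x,(1-b)v+bm\big)$ and $\Gamma=\Phi+\|d\|^2/(2\mu)$.*
3. *If $F(x+d)\le F(x)-\Gamma/3$, double $\mu$ and return to the loop test.*
4. *Run Algorithm 2 along $d$. It returns a point $x^+$, a vector $h$, an error $e'$ and a decrease $\sigma$.*
5. *Let $\hat\rho$ minimize $\|(1-\rho)S_\mu(x^+,v)+\rho S_\mu(x^+,h)\|$ on $[0,1]$. Choose $\rho\in\{0,b,\hat\rho\}$ minimizing*
$$\Phi^+=\Psi_\mu\big(x^+,(1-\rho)v+\rho h\big)+(1-\rho)e+\rho e'.$$
6. *Update*
$$(v,e,\bar x)\leftarrow(1-\rho)(v,e,\bar x)+\rho\,(h,e',x^+),\qquad\tau\leftarrow\tau^+=\frac{\tau+\sigma}2,$$
*and set $g^-\leftarrow g$, $x\leftarrow x^+$, $i\leftarrow i+1$.*

An *iteration* is an execution of steps 4–6. When $f_2=0$ and $i\ge1$, the direction is

$$d=-\mu\Big((1-b)\,v+b\,\frac{\langle g,g^-\rangle}{\|g\|^2}\,g\Big).\tag{6}$$

This is Wolfe's direction plus a correction proportional to the loss of orthogonality. The correction vanishes on quadratic functions. On other smooth functions it provides the acceleration.

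### 4.2 Modified Mifflin-Wolfe conditions

In the spirit of [27], we replace $f_2$ by its chord along the search segment. Put

$$\pi(u)=f_2(x)-f_2(x+d)-\langle u,d\rangle,$$

$$\sigma(\alpha)=f_1(x)-f_1(x+\alpha d)+\alpha\big(f_2(x)-f_2(x+d)\big).$$

For $\alpha\in[0,1]$ we have $\sigma(\alpha)\le F(x)-F(x+\alpha d)$, with equality at $\alpha=1$. The definitions also give

$$\pi(v)+e\le\Gamma,\qquad B_1(x+\alpha d,u)=B_1(x,u)+\alpha\pi(u)-\sigma(\alpha).\tag{7}$$

Let $\alpha_0=\min(1/4,\tau/\Gamma)$. Two outcomes of the line search are allowed.

A *serious step* has $x^+=x+\alpha d$ with $\alpha\in(0,1]$, $\sigma=\sigma(\alpha)$, $e'=0$, and

$$\sigma\ge\frac{\alpha\Gamma}3,\qquad\pi(h)\le\frac\Gamma3,\qquad\max\{B_1(x,h),B_1(x^+,h)\}\le2\sigma.\tag{8}$$

The first two inequalities are of Mifflin-Wolfe type. The third limits overshooting, as the strong Wolfe condition does.

A *null step* has $x^+=x$, $\sigma=0$, and

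$$e'=B_1(x,h)\le2\alpha_0\big(\Gamma/3-\pi(h)\big).\tag{9}$$

**Algorithm 2 (Line search).**

1. *Compute the secant step $\alpha=\pi(g)/\big(\pi(g)-\pi(g(x+d))\big)$. If it is defined, lies in $(0,1]$, and satisfies (8) with $h=g(x+\alpha d)$, return it.*
2. *For $l=0,1,\dots$, put $\alpha_l=\min(1,2^l\alpha_0)$ and $h_l=g(x+\alpha_ld)$, until $\pi(h_l)\le\Gamma/3$.*
3. *If $l=0$, put $h=h_0$. Return the serious step $\alpha_0$ if (8) holds, and a null step otherwise.*
4. *If $l\ge1$, return the serious step $\alpha_{l-1}$, with the vector $h\in[h_{l-1},h_l]$ for which $\pi(h)=\Gamma/3$.*

No Fenchel conjugate has to be computed. For $h=g(x+\alpha d)$, formula (7) gives

$$0\le B_1(x,h)=\sigma(\alpha)-\alpha\pi(h).\tag{10}$$

**Lemma 3.** *Algorithm 2 returns a serious or a null step. If its step 2 is executed, then $l\le4+\log_2(\tau^+/\tau)$.*

*Proof.* The test in step 3 of Algorithm 1 has failed. By (10), $\pi(g(x+d))\le\sigma(1)<\Gamma/3$, so the search stops.

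Suppose that $l=0$ and that (8) fails. Then $\sigma(\alpha_0)<\alpha_0\Gamma/3$ or $\sigma(\alpha_0)<e'/2$. Either inequality, inserted in (10), gives (9).

Suppose that $l\ge1$. Write $\alpha=\alpha_{l-1}$ and $h=(1-t)h_{l-1}+th_l$. By (10), $\sigma\ge\alpha\pi(h_{l-1})>\alpha\Gamma/3$. By convexity and $\alpha_l-\alpha\le\alpha$,

$$B_1(x^+,h)\le t(\alpha_l-\alpha)\big(\pi(h_{l-1})-\pi(h_l)\big)\le\alpha\big(\pi(h_{l-1})-\Gamma/3\big)\le\sigma.$$

Then (7) gives $B_1(x,h)\le2\sigma$, so (8) holds.

Since $\tau^+\ge\tau/2$, the bound on $l$ is clear for $l\le2$. If $l>2$, then $\alpha_0=\tau/\Gamma$ and $\sigma\ge2^{l-1}\tau/3$. Hence $2^l\le12\tau^+/\tau$. ∎

The logarithms telescope along the iterations. The line search therefore has a constant amortized cost, even when $f_1$ is not differentiable.

### 4.3 Convergence results

A stage is called *fresh* if it begins with $v=g(x)$ and $e=0$. We first show that $v$ remains an approximate subgradient.

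**Lemma 4.** *During a fresh stage started at $x^0$, we have $B_1(x,v)\le e+2\big(F(x^0)-F(x)\big)$.*

*Proof.* By (7) and (8), a serious step increases $B_1(\cdot,v)$ by at most $\alpha\Gamma-\sigma\le2\sigma$. For both kinds of step, $B_1(x^+,h)\le e'+2\sigma$. Convexity of $B_1(x^+,\cdot)$ and induction give the result. ∎

The next lemma is the central estimate. Its error term depends on the recent decrease of $F$, and not on the size of the gradient.

**Lemma 5.** *Every iteration satisfies*

$$\Phi^+\le\Big(1-\frac{2b}3\Big)\Phi+5\mu b^2\,\omega(8\tau^+)^2.$$

*Proof.* Put $\zeta=\Gamma/3-\pi(h)\ge0$ and $\bar\omega=\omega(8\tau^+)$. Note that $e'\le\zeta/2$. Apply Lemma 1(iii) with $w=(1-b)v+bm$ and $u=(1-b)v+bh$. Since $\pi$ is affine, the candidate $\rho=b$ and (7) give

$$\begin{aligned}\Phi^+&\le(1-b)\Gamma+b\big(\pi(h)+e'\big)-\frac{\|d\|^2}{2\mu}+\frac{\mu b^2}2\|h-m\|^2\\&\le\Big(1-\frac{2b}3\Big)\Phi-\frac{b\zeta}2+\frac{\mu b^2}2\|h-m\|^2.\end{aligned}\tag{11}$$

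This settles the case $b=0$.

Otherwise, let $\sigma^-$ be the decrease returned by the previous iteration of the stage. Then $\sigma^-\le2\tau\le4\tau^+$. If that step was null, $g=g^-$. If it was serious, we apply Lemma 2 to its vector $h$ at both ends of the step. In both cases,

$$\|m-g\|\le\|g-g^-\|\le2\omega(2\sigma^-)\le2\bar\omega.$$

If the current step is serious, then $\|h-g\|\le\omega(2\sigma)\le\bar\omega$, and the result follows from (11).

If it is null, then $e'\le2\tau\zeta/\Gamma$, so that $\|h-g\|^2\le(1+\zeta/\Gamma)\bar\omega^2$. Now (11) gives

$$\Phi^+\le\Big(1-\frac{2b}3\Big)\Phi+5\mu b^2\bar\omega^2-b\zeta\Big(\frac12-\frac{\mu b\bar\omega^2}\Gamma\Big).$$

This suffices if $\mu b\bar\omega^2\le\Gamma/2$. If not, then $\mu b^2\bar\omega^2>b\Phi/2$, and the claimed bound exceeds $\Phi$. It then holds because the candidate $\rho=0$ gives $\Phi^+\le\Phi$. ∎

**Proposition 2.** *Consider a stage that is fresh or begins with $r\le2\delta$. Let $\Delta>0$ be its initial value of $F(x)-F^*$, and let $H$ be the sum of $\Delta$ and its initial value of $\tau$. Its number of iterations is at most*

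$$C+C\Big(\frac{LH^\nu}{\delta^{1+\nu}}\Big)^{2/(1+3\nu)}.$$

*Proof.* Let $r_i>\delta$ be the value of $r$ when line search number $i$ begins. By Lemma 1(i), doubling $\mu$ does not increase $r$.

We first show that $r_0\le\omega(\Delta)$ in a fresh stage. There $d=s\neq0$ and $\Gamma=\pi(g)$. From $\Phi=\Gamma-\|d\|^2/(2\mu)$ and Young's inequality, $r_0\le\Gamma/\|d\|$. By (4),

$$\alpha\Gamma-L(\alpha\|d\|)^{1+\nu}\le\sigma(\alpha)\le\Delta\qquad(0\le\alpha\le1).$$

Put $t=(\Delta/L)^{1/(1+\nu)}$. If $\|d\|\ge t$, the choice $\alpha=t/\|d\|$ gives $\Gamma/\|d\|\le2\Delta/t=\omega(\Delta)$. If $\|d\|<t$, the inequality $\sigma(1)<\Gamma/3$ gives $\Gamma/\|d\|\le\frac32Lt^\nu\le\omega(\Delta)$.

Let $\tau_i^+$ be the value of $\tau^+$ in iteration $i$. Lemma 5 gives $r_1\le r_0$ and, for $i\ge1$,

$$(i+4)(i+5)\,r_{i+1}^2\le(i+3)(i+4)\,r_i^2+90\,\omega(8\tau_i^+)^2.$$

Summing the identities $2\tau^+=\tau+\sigma$ shows that $\sum_i\tau_i^+\le H$. Suppose that line search number $n\ge1$ takes place. By concavity of $\omega^2$,

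$$n^2\delta^2\le20r_0^2+90n\,\omega(8H/n)^2\le80\delta^2+740n\,\omega(H/n)^2.$$

The last term is a constant times $(LH^\nu)^{2/(1+\nu)}n^{(1-\nu)/(1+\nu)}$. Solving for $n$ gives the bound. ∎

## 5 Proximal conjugate algorithm

### 5.1 The algorithm

After each stage the tolerance is lowered. The vector $v$ is kept if a true subgradient at $\bar x$ confirms the small value of $r$. Otherwise the method restarts.

**Algorithm 3 (Proximal conjugate descent).** *Choose $\delta_0,\tau_0>0$. Set $x=\bar x=x_0$, $v=g(x_0)$, $e=0$, $\delta=\delta_0$, $\tau=\tau_0$ and $\mu=2\tau_0/\delta_0^2$. This counts as a restart. Repeat:*

1. *Run Algorithm 1, and put $q=-v-S_\mu(x,v)/\mu$.*
2. *(Continuation.) Suppose that fewer than $N$ iterations have been made since the last restart, and that*
$$q\in\partial f_2(\bar x),\qquad\|g(\bar x)+q\|\le2r,\qquad F(x)\le F(\bar x).\tag{12}$$
*If $r=0$, stop: $x$ is a minimizer. If not, multiply $\tau$ by $(r/(2\delta))^2$ and set $\delta\leftarrow r/2$.*
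3. *(Restart.) Otherwise, let $\hat x$ be the best of the iterates and of the points $x+d$ of the stage. Replace $x$ by $\hat x$, or by any point at least as good. Set $\bar x=x$, $v=g(x)$ and $e=0$. Halve $\mu$ and $\tau$, and multiply $\delta$ by $0.98$.*

The inclusion in (12) is checked by testing $\operatorname{prox}_{f_2}(\bar x+q)=\bar x$. The values $F(x)$ never increase. From now on we suppose that $\Delta_0>0$ and

$$\tau_0\le\Delta_0,\qquad\delta_0\ge\Delta_0/\operatorname{dist}(x_0,X^*).\tag{13}$$

The norm of any element of $\partial F(x_0)$ is a valid $\delta_0$. Crude choices suffice, since both numbers enter the complexity only through an additive logarithm.

### 5.2 Speed of convergence

**Theorem 1.** *Under Assumption 1 and (13), put*

$$T(t)=\Big(LD^{1+\nu}\,t^{(1+\nu)\vartheta-1}\Big)^{2/(1+3\nu)},\qquad E_0=(D\delta_0)^{1/(1-\vartheta)}.$$

*For every $\varepsilon\in(0,\Delta_0)$, Algorithm 3 reaches $F(x)-F^*\le\varepsilon$ within*

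$$C\int_\varepsilon^{2\Delta_0}T(t)\,\frac{dt}t+C\log\frac{2E_0\Delta_0}{\varepsilon\,\tau_0}$$

*evaluations, where $C$ is an absolute constant.*

In the four basic cases the first term has the following order.

| | $\vartheta=0$ | $\vartheta=1/2$ |
|---|---|---|
| $\nu=1$ | $\sqrt{LD^2/\varepsilon}$ | $\sqrt{LD^2}\,\log(2\Delta_0/\varepsilon)$ |
| $\nu=0$ | $L^2D^2/\varepsilon^2$ | $L^2D^2/\varepsilon$ |

For a strongly convex problem with $\nu=1$, one can take $LD^2$ equal to twice the condition number. These orders and the intermediate ones are the optimal orders for first-order methods in large dimension [19, 18]; see also [25].

*Proof.* Let $\Delta_j$, $\delta_j$ and $Y_j$ be the values of $F(x)-F^*$, $\delta$ and $Y=\max(\tau,\mu\delta^2/2)$ at the start of stage $j$. Put $E_j=(D\delta_j)^{1/(1-\vartheta)}$. Since $1\le1/(1-\vartheta)\le2$,

$$(\delta_{j+1}/\delta_j)^2E_j\le E_{j+1}\le0.98\,E_j.\tag{14}$$

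Let $\gamma_j\le\Delta_j$ be the decrease of $F$ from the start of stage $j$ to its best point $\hat x$.

*Step 1: the progress of a stage.* When $\mu$ is about to be doubled, $\gamma_j\ge\Gamma/3>\mu\delta_j^2/6$. Also $\tau^+\le\max(\tau,\gamma_j)$. Hence, throughout the stage,

$$Y\le\max(Y_j,6\gamma_j).\tag{15}$$

A stage that is not fresh begins with $r=2\delta$. So (15) and Proposition 2 show that every stage with $\Delta_j>0$ is finite.

At the end of a fresh stage we have $r\le\delta_j$ and $\Phi\le Y$. Lemmas 1(ii) and 4 then give

$$\Delta_j\le3\gamma_j+\Phi+\delta_jD\Delta_j^\vartheta\le9\gamma_j+Y_j+E_j^{1-\vartheta}\Delta_j^\vartheta.$$

The last term is at most $\max(E_j,\sqrt{E_j\Delta_j})\le\Delta_j/10+5E_j/2$. With $U_j=\Delta_j+Y_j/6$, it follows that

$$U_j\le20\Big(\frac{\gamma_j}2+\frac{Y_j}{12}\Big)+3E_j.\tag{16}$$

*Step 2: the error follows the tolerance.* We prove by induction that

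- $U_j\le40E_j$ if stage $j$ is fresh;
- $\Delta_j\le16E_j$ and $Y_j\le240E_j$ otherwise.

By (13) and Assumption 1, $Y_0\le\Delta_0\le E_0$, so the claim holds for $j=0$. If it holds for $j$, then (15) gives $Y\le240E_j$ throughout stage $j$. There are three transitions.

(a) *A continuation.* The point $\bar x$ is a convex combination of iterates, so $F(\bar x)\le F(x_0)$. By (12), $F$ has at $\bar x$ a subgradient of norm at most $4\delta_{j+1}$. Assumption 1 gives

$$\Delta_{j+1}\le F(\bar x)-F^*\le(4D\delta_{j+1})^{1/(1-\vartheta)}\le16E_{j+1}.$$

Moreover $Y$ is multiplied by $(\delta_{j+1}/\delta_j)^2$, so $Y_{j+1}\le240E_{j+1}$ by (14).

(b) *A restart after a fresh stage.* Here $\Delta_{j+1}\le\Delta_j-\gamma_j$ and $Y_{j+1}\le Y_j/2+3\gamma_j$. Also $E_{j+1}\ge0.96E_j$. By (16),

$$U_{j+1}\le U_j-\frac{\gamma_j}2-\frac{Y_j}{12}\le0.95\,U_j+0.15E_j\le38.15E_j\le40E_{j+1}.$$

(c) *A restart after another stage.* Here $U_{j+1}\le16E_j+20E_j\le40E_{j+1}$.

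This proves the claim. By (15) we also have $Y\le6\Delta_0$ at all times. Proposition 2 therefore applies to stage $j$ with $H\le C\min(E_j,\Delta_0)$.

*Step 3: the iterations.* Let $J$ be the last stage with $\Delta_J>\varepsilon$. Then $E_J>\varepsilon/40$, so both $J+1$ and $\log(\delta_0/\delta_J)$ are at most $C\log(2E_0/\varepsilon)$.

If $E_j\le\Delta_0$, substitute $\delta_j=E_j^{1-\vartheta}/D$ in Proposition 2. The stage has at most $C+CT(E_j)$ iterations. The $E_j$ decrease at least geometrically, and $T$ is a power function with exponent in $[-2,0]$. Hence the sum of these $T(E_j)$ over $j\le J$ is at most $C\int_\varepsilon^{2\Delta_0}T(t)\,dt/t$.

If $E_j>\Delta_0$, then $\delta_j>\delta_*:=\Delta_0^{1-\vartheta}/D$. Since $2(1+\nu)/(1+3\nu)\ge1$, the stage has at most $C+CT(\Delta_0)\delta_*/\delta_j$ iterations. The second terms sum to at most $CT(\Delta_0)$, which the same integral controls.

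*Step 4: the evaluations.* Each iteration, each doubling of $\mu$, each trial in Algorithm 2 and each change of stage costs a bounded number of evaluations.

Both $\tau$ and $\mu\delta^2/2$ start at $\tau_0$ and stay below $6\Delta_0$. Between two stages, each is divided by at most $2(\delta_j/\delta_{j+1})^2$. So the number of doublings of $\mu$, and the sum of the terms $\log_2(\tau^+/\tau)$ of Lemma 3, are each at most

$$\log_2(6\Delta_0/\tau_0)+J+2\log_2(\delta_0/\delta_J).$$

With Step 3, this proves the theorem. ∎

**Remark 1.** For $\nu=0$ the correction in (6) is not needed. The choice $m=v$ satisfies $\|m-g\|\le L$, so Lemma 5 and Theorem 1 remain valid. When $f_2=0$, this gives a conjugate subgradient method of Wolfe's type, searching along $-v$ alone, with the optimal non-smooth complexity.

### 5.3 The quadratic case

**Theorem 2.** *Let $f_1$ be a positive definite quadratic and $f_2=0$. Until the minimizer is reached, Algorithm 3 makes no further restart and accepts every secant step. Its iterates are those of the linear conjugate gradient algorithm.*

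*Proof.* Suppose that the assertion holds up to $x_k$, that $g_k\ne0$, that $e=0$, and that $v$ is given by (5).

If a stage ends at this point, then $k<N$ and $q=0$. The gradient is affine, so $g(\bar x)=v$, whose norm is $r$. Finally $F(x_k)\le F(\bar x)$, because $\bar x$ lies in the affine hull of the iterates. Thus (12) holds and there is no restart.

By orthogonality and (6), $d=-\mu(1-b)v$. We have $\langle g_k,v\rangle=\|v\|^2$ and $b\le1/2$, so

$$\pi(g)=\mu(1-b)\|v\|^2,\qquad\Gamma=\frac\mu2\big(1+(1-b)^2\big)\|v\|^2\le\frac54\pi(g).$$

The secant step is the exact step $\alpha^*$. If $\alpha^*\ge1$, then $\sigma(1)\ge\pi(g)/2\ge\frac25\Gamma$, and $\mu$ is doubled. When the line search is called we therefore have $\alpha^*<1$, and

$$\sigma\ge\tfrac25\alpha^*\Gamma,\qquad\pi(h)=0,\qquad B_1(x,h)=\sigma,\qquad B_1(x^+,h)=0.\tag{17}$$

So (8) holds and $h=g_{k+1}$. Finally $\hat\rho$ is the unique minimizer of $\Phi^+$ on $[0,1]$. Since $h\perp v$, it produces the vector (5) at index $k+1$, unless $g_{k+1}=0$. ∎

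### 5.4 The polyhedral case

The inequalities (17) satisfy (8) with a margin. This allows Theorem 2 to be localized near a solution.

**Assumption 2.** *The function $f_1$ is convex, has an $L$-Lipschitz gradient, and is $C^2$ near a minimizer $x^*$ of $F$. The function $f_2$ is polyhedral, and $-\nabla f_1(x^*)$ lies in the relative interior of $Q=\partial f_2(x^*)$. The Hessian $A=\nabla^2f_1(x^*)$ is positive definite on $V=(Q-Q)^\perp$.*

For the Lasso, these conditions are strict complementarity and linear independence of the active columns. They are the usual conditions for identifying the active face [8].

**Theorem 3.** *Under Assumption 2, let every restart be made at $\hat x+S_t(\hat x,\nabla f_1(\hat x))$, for a fixed $t\in(0,1/L]$. Let $x_k$ be the point after $k$ iterations.*

*(i) If $f_1$ is quadratic, Algorithm 3 reaches $x^*$ after finitely many evaluations.*

*(ii) In general, either it does so, or $(F(x_k)-F^*)^{1/k}\to0$.*

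*Proof.* Moving a linear term from $f_1$ to $f_2$ does not change the iterates. We may thus suppose that $x^*=0$ and $\nabla f_1(0)=0$. Then $Q\subset V^\perp$, and $Q$ contains a ball of $V^\perp$ centered at $0$, of radius $\varrho>0$. Since $f_2$ is polyhedral, near $0$ it equals $f_2(0)$ plus its directional derivative, which is the support function of $Q$ [24, Theorem 23.10].

Let $\Pi$ be the projection onto $V$. Near $0$, for some $c>0$,

$$F(x)-F^*\ge\varrho\|x-\Pi x\|+\tfrac12\langle x,Ax\rangle-o(\|x\|^2)\ge c\|x\|^2.$$

By convexity, Assumption 1 holds with $\nu=1$, $\vartheta=1/2$ and $X^*=\{0\}$.

Suppose that $0$ is never reached. By the proof of Theorem 1, the iterates tend to $0$ and the stages have bounded numbers of iterations. The parameter $\mu$ is bounded, because $\mu\delta_j^2/2\le240D^2\delta_j^2$. The limit of $N$ iterations in Algorithm 3 then forces infinitely many restarts, separated by a bounded number of iterations.

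*Reduction to $V$.* We have $\partial f_2=Q$ at the points of $V$ near $0$. Hence, for bounded $\mu$ and small $x$ and $u$,

$$\operatorname{prox}_{\mu f_2}(x-\mu u)=\Pi(x-\mu u)\quad\text{if }\ \|(I-\Pi)(x/\mu-u)\|\le\varrho.$$

With $\mu=t$, this shows that all late restart points lie in $V$. For small $x\in V$ and small $u$, it gives

$$S_\mu(x,u)=-\mu\Pi u,\qquad\Psi_\mu(x,u)=\frac\mu2\|\Pi u\|^2.$$

After a late restart, and as long as secant steps are accepted, the vectors $g,m,v,h$ are small. Algorithm 1 then acts on $x,\bar x,\Pi v$ exactly as it would for the restriction of $f_1$ to $V$, with $f_2=0$. In (12) we have

$$q=\Pi v-v\in Q=\partial f_2(\bar x),\qquad g(\bar x)+q=\Pi v+(g(\bar x)-v),\qquad r=\|\Pi v\|.\tag{18}$$

*Proof of (i).* If $f_1$ is quadratic, then $g(\bar x)=v$, and the proof of Theorem 2 applies on $V$. The minimizer is reached at most $\dim V$ iterations after a late restart, a contradiction.

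*Proof of (ii).* Take any subsequence $\xi_n$ of restart points such that $\xi_n/\|\xi_n\|$ converges to some $y_0$. Let $y_0,\dots,y_K=0$ be the linear conjugate gradient iterates for $\frac12\langle y,Ay\rangle$ on $V$, where $1\le K\le\dim V$.

We claim that, for large $n$, the first $K$ iterations after $\xi_n$ accept the secant step with no restart in between. We claim also that $x$, $\bar x$ and $\Pi v$, divided by $\|\xi_n\|$, converge to their counterparts for the quadratic. Suppose that this holds after $k<K$ iterations.

We check (12) first. Since $f_1$ is $C^2$, we have $g(\bar x)-v=o(\|\xi_n\|)$, while $\|\Pi v\|/\|\xi_n\|$ has a positive limit. By (18), the first two conditions of (12) hold. The third is an equality if $k=0$. If $k\ge1$, the limit of $\bar x/\|\xi_n\|$ differs from $y_k$, since the gradient (5) there is shorter than the gradient at $y_k$. The third condition is then strict in the limit. So no restart occurs.

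We turn to the next step. Consecutive projected gradients become orthogonal in the limit. Hence $d/\|d\|$ tends to the conjugate gradient direction, and $\Gamma\le(\frac54+o(1))\pi(g)$, whatever the values of $\mu$ and $b$. The segment $[x,x+d]$ shrinks to $0$, so the second derivative of $f_1$ along it is uniformly $(1+o(1))\langle d,Ad\rangle$.

The computations leading to (17) therefore hold up to errors $o(\alpha\Gamma)$ in $\sigma$ and $B_1(x,h)$, and $o(\Gamma)$ in $\pi(h)$. Since $2/5>1/3$, the secant step lies in $(0,1)$ and is accepted. The new iterate, divided by $\|\xi_n\|$, tends to $y_{k+1}$. The weight $\hat\rho$ converges as well, since the two ends of the limiting segment are distinct. This proves the claim.

After $K$ iterations, $F(x)-F^*=o(\|\xi_n\|^2)=o(F(\xi_n)-F^*)$. By compactness of the unit sphere and monotonicity, the ratio of the errors at consecutive restarts tends to $0$. Restarts are a bounded number of iterations apart, and (ii) follows. ∎

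### 5.5 Remarks on the scope

The constants have not been optimized, and no claim is made about numerical performance. Theorems 2 and 3 assume exact arithmetic, and the restart step of Theorem 3 requires an upper bound on $L$. For $\vartheta=0$, the constant $D$ bounds the distance to $X^*$ over the initial sublevel set, whereas the bound for FISTA involves only $\operatorname{dist}(x_0,X^*)$. Finally, Theorem 1 does not give the faster rates that are possible when $\vartheta>1/2$.
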